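# Predicting Own Action in Polynomial Time: Reliability of Tractable Scoring Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how to reward an agent for predicting her own action when her computing time is limited. Oka, Todo, Sakurai, and Yokoo (2014) showed that strictly proper scoring rules are exactly the reward functions that make optimal declarations self-fulfilling. They assumed that the agent can find an optimal declaration, and conjectured that doing so is NP-hard.

We remove this assumption and quantify the price of removing it. Suppose there are $m$ actions and rewards lie in $[0,1]$. A mechanism is *$\mu$-reliable* if a prediction error of Euclidean size $\delta$ always costs the agent at least $\mu\delta^2$. For every fixed $\varepsilon>0$, we construct an $\Omega(m^{-\varepsilon})$-reliable mechanism under which every agent finds an exactly optimal, self-fulfilling declaration in polynomial time. Conversely, under the Exponential Time Hypothesis, every smooth mechanism whose optimal declarations can be found in polynomial time has reliability $O(m^{-\varepsilon})$ for some $\varepsilon>0$. We also prove the conjecture for all strictly proper rules with rewards in $[0,1]$ that treat the actions symmetrically, including the quadratic and spherical rules.

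## Introduction

This paper considers a principal who pays an agent to forecast what she herself will do. For example, a worker in participatory sensing announces a probability distribution over tomorrow's time slots. The next day she observes the weather, picks a slot, and is paid according to her announcement and her choice. The principal wants the announcement to be *self-fulfilling*: when the worker acts in her own interest, her actions should follow the announced distribution.

Oka et al. (2014) proved that a mechanism achieves this goal if and only if it uses a strictly proper scoring rule, provided that the agent can find an optimal declaration. This proviso is substantial. Their exact method enumerates $m^n$ strategies for $m$ actions and $n$ scenarios. Their heuristic returns a self-fulfilling declaration, but it need not be optimal, and they gave no polynomial bound on its running time.

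A second issue is the strength of the incentive. A rule can be strictly proper and yet charge almost nothing for a large prediction error. We measure this strength by *reliability*, the guaranteed loss of utility per unit of squared error. With rewards in $[0,1]$, the largest possible reliability is $1/2$, which the quadratic rule attains.

We first show that reliability is characterized by a quantitative form of strict properness. We also confirm the conjecture of Oka et al. for every symmetric strictly proper rule with rewards in $[0,1]$. Unless P = NP, the principal must therefore give up symmetry.

Next, we show that he then loses little. We place the actions on a $d$-dimensional grid and add a penalty for mispredicting the grid position. For fixed $d$, the agent can compute an exactly optimal declaration in polynomial time, for arbitrary rational utilities and probabilities. The reliability is $\Omega(m^{-2/d})$. Thus the conclusion of Oka et al. holds without their computational assumption, at reliability $\Omega(m^{-\varepsilon})$ for any fixed $\varepsilon>0$.

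Finally, we prove that a polynomial loss is unavoidable for smooth rules, assuming the Exponential Time Hypothesis (ETH). This bound covers all smooth rules, whether or not they are symmetric or quadratic.

The next two sections review earlier work and define the model. We then state the main theorem, present the algorithm, and prove the limit on reliability.

## Related works

Shi, Conitzer, and Guo (2009) and Bacon et al. (2012) studied forecasters who can act on the predicted outcome. More recently, Oesterheld et al. (2023), Hudson (2025), and Boeken, Zoeter, and Mooij (2025) examined scoring rules for forecasts that change the outcome distribution. These works concern which reports are optimal. Our concern is which rules let the agent compute an optimal report.

Our quantitative condition is known in learning theory as strong properness (Agarwal 2014; Bao and Takatsu 2024). We know of no earlier result relating it to the complexity of the agent's problem.

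Onn and Rothblum (2004) showed how to maximize a convex function of a fixed number of linear statistics over partitions in polynomial time. This solves the agent's problem for fixed $m$. It does not suffice for growing $m$, since a strictly proper rule must depend on all $m-1$ degrees of freedom of the declaration. For discrete quadratic maximization, Stevens et al. (2026) gave exact algorithms at low rank and approximation guarantees for perturbations of low rank. We need an exact optimum for an objective of full rank. The best reliability that we can obtain directly from known algorithms is $\Theta(1/m)$, by applying the minimum cut method of Ishikawa (2003) to the ranked probability score (Epstein 1969). We explain this below.

Concentrating an assignment is known to be hard in minimum entropy set cover (Halperin and Karp 2005) and in congestion games with positive externalities (de Keijzer and Schäfer 2012). Our NP-hardness proof adapts the usual covering argument. Our other proofs borrow determinant doubling from linear bandits (Abbasi-Yadkori, Pál, and Szepesvári 2011), the search for nearly equilateral sets from metric Ramsey theory (Bartal et al. 2005), and sets with distinct differences (Erdős and Turán 1941).

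## Model

Definitions 1–3 follow Oka et al. (2014). We write $\|\cdot\|$ for the Euclidean norm and $e_i$ for the $i$-th unit vector.

**Definition 1 (Agent).** *There are actions $M=\{1,\dots,m\}$, $m\ge2$, and scenarios $N=\{1,\dots,n\}$. An agent is a pair $(G,p)$. Scenario $j$ occurs with probability $p_j>0$, and action $i$ then gives her gross utility $g_{ij}\in\mathbb R$. Let $\Pi$ be the set of distributions over $M$. A strategy is a matrix $S=(s_1,\dots,s_n)$ with columns in $\Pi$.*

In the sensing example, actions are time slots and scenarios are weather conditions. The distribution of the worker's action is $Sp$.

**Definition 2 (Reward function).** *A reward function is a map $r:\Pi\to[0,1]^m$. An agent who declares $\pi$ and follows $S$ has expected utility*
$$u(S,\pi)=\sum_{j\in N}p_j\,(g_j+r(\pi))\cdot s_j ,$$
*where $g_j$ is the $j$-th column of $G$. A declaration is optimal if it belongs to a pair that maximizes $u$. We denote the maximum by $U^*$. A mechanism specifies one reward function for each $m$.*

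The range $[0,1]$ means that utility is measured in units of the maximum reward.

**Definition 3 (Self-fulfillingness).** *$S$ is a best reply to $\pi$ if each $s_j$ maximizes $(g_j+r(\pi))\cdot s_j$. Declaration $\pi$ is self-fulfilling if some best reply $S$ satisfies $Sp=\pi$.*

**Definition 4 (Strict properness and margin).** *$r$ is strictly proper if $q\cdot r(q)>q\cdot r(\pi)$ whenever $q\ne\pi$. It has margin $\mu>0$ if*
$$q\cdot r(q)-q\cdot r(\pi)\ge\mu\|q-\pi\|^2\qquad\text{for all }q,\pi\in\Pi .$$

Taking $q=e_1$ and $\pi=e_2$ shows that $\mu\le1/2$. The quadratic rule $r_i(\pi)=1-\frac12\|e_i-\pi\|^2$ has margin $1/2$.

Suppose $r$ is strictly proper, and put $H(\pi)=\pi\cdot r(\pi)$. Then $H(q)=\max_\pi q\cdot r(\pi)$, and $H$ is Lipschitz and strictly convex. We identify a deterministic strategy with a map $a:N\to M$ and write
$$\pi(a)=\sum_jp_je_{a_j},\qquad F(a)=u(a,\pi(a))=\sum_jp_jg_{a_jj}+H(\pi(a)).$$
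If $a$ is a deterministic best reply to $\pi$, then $u(S,\pi)\le u(a,\pi)\le F(a)$ for every $S$. The last inequality is strict unless $\pi=\pi(a)$. Hence, as Oka et al. observed, $U^*=\max_aF(a)$. The optimal declarations are the vectors $\pi(a)$ for the maximizers $a$ of $F$, and they are self-fulfilling.

We now state the principal's two goals.

**Definition 5 (Reliability).** *For $\mu>0$, $r$ is $\mu$-reliable if every agent has an optimal declaration and, for all $S$ and $\pi$,*
$$\mu\|Sp-\pi\|^2\le U^*-u(S,\pi).$$

Reliability implies that every optimal declaration is self-fulfilling. It also covers agents who make mistakes. For example, if $\mu=1/2$, a worker whose plan is within $0.005$ of her optimum has prediction error at most $0.1$.

**Definition 6 (Tractability).** *A mechanism is tractable if an algorithm, given rational $(G,p)$ of binary length $\ell$, outputs an optimal declaration in lowest terms in time polynomial in $\ell$. Both $m$ and $n$ are part of the input.*

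Our negative results use the following two properties.

**Definition 7 (Symmetry and smoothness).** *A strictly proper $r$ is symmetric if permuting the coordinates of $\pi$ permutes $r(\pi)$ in the same way. It is smooth if $H$ is three times continuously differentiable in the relative interior of $\Pi$ and, for rational $\pi$, $r(\pi)$ can be computed to $t$ binary digits in time polynomial in $t$ and the length of $\pi$. A mechanism has either property if all its reward functions do.*

The quadratic rule and the spherical rule $r_i(\pi)=\pi_i/\|\pi\|$ have both properties.

## Characteristics of Tractable Mechanisms

We first state the main theorem. ETH asserts that, for some $\gamma>0$, 3-SAT with $t$ variables cannot be decided in time $O(2^{\gamma t})$.

**Theorem 1 (Main theorem).** *Let rewards lie in $[0,1]$.*

*(a) A reward function is $\mu$-reliable if and only if it has margin $\mu$.*

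*(b) For every fixed $\varepsilon>0$, there is a smooth, tractable, $\Omega(m^{-\varepsilon})$-reliable mechanism. Under it, every agent with rational data finds an exactly optimal and self-fulfilling declaration in polynomial time.*

*(c) Assume ETH. For every $c\ge1$ there are $C,\varepsilon>0$ with the following property. If a smooth mechanism is $\mu_m$-reliable for $m$ actions, and its optimal declarations can be found in time $O(\ell^c)$, then $\mu_m\le Cm^{-\varepsilon}$ for all $m$. One can take $\varepsilon=\Omega(1/(c^3\log 2c))$.*

Thus, under ETH, a smooth tractable mechanism with reliability $\Omega(\mu(m))$ exists if and only if $\mu(m)=O(m^{-\varepsilon})$ for some $\varepsilon>0$. Parts (b) and (c) are proved in the next two sections.

*Proof of (a).* If $r$ has margin $\mu$, it is strictly proper, so an optimal declaration exists. With $q=Sp$,
$$U^*-u(S,\pi)\ge u(S,q)-u(S,\pi)=q\cdot r(q)-q\cdot r(\pi)\ge\mu\|q-\pi\|^2.$$

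For the converse, fix $q$ and use the agent from Theorem 2 of Oka et al. For each $i$ with $q_i>0$, she has a scenario of probability $q_i$ in which action $i$ gives gross utility 2 and all other actions give 0. The same strategy $S$, with $Sp=q$, is her unique best reply to every declaration, and $u(S,\pi)=2+q\cdot r(\pi)$. Reliability forces her optimal declaration to be $q$. Thus $U^*=2+q\cdot r(q)$, and reliability for $(S,\pi)$ is the margin inequality. □

The next theorem shows that the familiar rules cannot be used in part (b) unless P = NP.

**Theorem 2.** *For every symmetric strictly proper mechanism, finding an optimal declaration is NP-hard, even when $p$ is uniform and all $g_{ij}\in\{0,2\}$.*

*Proof.* We reduce from Exact Cover by 3-Sets (Garey and Johnson 1979). An instance consists of $m$ triples in $\{1,\dots,3t\}$, and we may assume that every element lies in some triple. Let the elements be equally likely scenarios and the triples be actions. Put $g_{ij}=2$ if triple $i$ contains $j$, and $g_{ij}=0$ otherwise.

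Every best reply assigns each element to a triple containing it. Among such strategies, maximizing $F(a)$ is the same as maximizing $H(\pi(a))$. Each such $\pi(a)$ lies in the polytope $\{\pi\in\Pi:\pi_i\le1/t\text{ for all }i\}$, whose vertices are the uniform distributions on $t$ actions. By symmetry, $H$ has the same value at all vertices. By strict convexity, it is smaller at all other points. Moreover, $\pi(a)$ is a vertex exactly when the triples used by $a$ form an exact cover. Hence an optimal declaration is a vertex if and only if an exact cover exists. □

A simple way to break symmetry is to order the actions. The ranked probability score is
$$r_i(\pi)=1-\frac1{m-1}\sum_{t<m}\big(\pi_1+\dots+\pi_t-\mathbf 1[i\le t]\big)^2 .$$
For this rule,
$$F(a)=1+\sum_jp_jg_{a_jj}-\frac1{2(m-1)}\sum_{j,j'}p_jp_{j'}|a_j-a_{j'}| .$$
Ishikawa (2003) showed that arbitrary unary costs plus nonnegative multiples of $|a_j-a_{j'}|$ can be minimized by one minimum cut. This rule is therefore tractable. However, its best margin lies between $1/(4(m-1))$ and $1/(2(m-1))$. Part (b) requires a different method.

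## Exact Algorithm

In this section, we modify a given scoring rule so that it becomes tractable.

Let $b$ be a strictly proper mechanism whose rewards at rational declarations are rational and computable in polynomial time. Assume that for all $i,i',\pi,\pi'$,
$$\big|(b_i(\pi)-b_{i'}(\pi))-(b_i(\pi')-b_{i'}(\pi'))\big|\le\|\pi-\pi'\|_1. \tag{1}$$
The quadratic rule satisfies (1), and so does any Lipschitz rule after scaling.

Fix an integer $d\ge1$. Let $K$ be the largest integer with $2^K\le(1+2^{11}d^3K)^d$, so that $1\le K=O(d\log2d)$. Put
$$\lambda=\frac1{120d^2K},\qquad \omega=\lceil m^{1/d}\rceil .$$

**Definition 8 (Grid rule).** *Give the actions distinct positions $x_i\in\{0,\dots,\omega-1\}^d$, in lexicographic order, and let $\bar x(\pi)=\sum_i\pi_ix_i$. The grid rule over $b$ is*
$$r_i(\pi)=\lambda b_i(\pi)-\|x_i-\bar x(\pi)\|^2,$$
*mapped affinely from $[-d(\omega-1)^2,\lambda]$ onto $[0,1]$.*

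For example, with 100 time slots and $d=2$, the position of a slot is its pair of decimal digits. The affine map is equivalent to rescaling $G$, so we omit it until the end of this section. Direct calculation gives
$$q\cdot r(q)-q\cdot r(\pi)=\lambda\big(q\cdot b(q)-q\cdot b(\pi)\big)+\|\bar x(q)-\bar x(\pi)\|^2. \tag{2}$$
In particular, the grid rule is strictly proper.

For $y\in\mathbb R^d$, define
$$w_{ij}(y,\pi)=g_{ij}+\lambda b_i(\pi)-\|x_i-y\|^2 .$$
This is the net utility of action $i$ in scenario $j$ when $y=\bar x(\pi)$. The algorithm uses a few guessed constraints to correct $y$, and then takes a best reply.

For the analysis, fix a maximizer $a^*$ of $F$, and put $\pi^*=\pi(a^*)$ and $y^*=\bar x(\pi^*)$. An *alternative* is a pair $(i,j)$ with $i\ne a^*_j$. Its length, direction, and gap are
$$L_{ij}=\|x_i-x_{a_j^*}\|_\infty\ge1,\qquad z_{ij}=\frac{x_i-x_{a^*_j}}{L_{ij}},\qquad \delta_{ij}=\frac{w_{a^*_jj}(y^*,\pi^*)-w_{ij}(y^*,\pi^*)}{L_{ij}} .$$
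We measure the distance of a strategy $a$ from $a^*$ by
$$V(a)=\sum_{j:\,a_j\ne a^*_j}p_jL_{a_jj}.$$
Then $\|\pi(a)-\pi^*\|_1\le2V(a)$ and $\|\bar x(\pi(a))-y^*\|_\infty\le V(a)$.

Our first step shows that alternatives with small gaps carry little probability.

**Theorem 3.** *Every alternative satisfies $\delta_{ij}\ge p_j$. If $\delta\ge0$ and all alternatives used by $a$ have gap at most $\delta$, then $V(a)\le2d\delta$.*

*Proof.* Let the sums below range over the $j$ with $a_j\ne a_j^*$. For any $a$, optimality and (2) give
$$\sum_jp_jL_{a_jj}\delta_{a_jj}=U^*-u(a,\pi^*)\ge u(a,\pi(a))-u(a,\pi^*)\ge\Big\|\sum_jp_jL_{a_jj}z_{a_jj}\Big\|^2. \tag{3}$$
For a strategy that uses only the alternative $(i,j)$, this yields $\delta_{ij}\ge p_jL_{ij}\ge p_j$.

Every direction has a coordinate equal to $1$ or $-1$. Divide the alternatives used by $a$ into $2d$ groups according to one such coordinate and its sign. Let $a'$ use the alternatives of one group and follow $a^*$ elsewhere. Applying (3) to $a'$ gives $\delta V(a')\ge V(a')^2$, so $V(a')\le\delta$. Summing over the groups proves the claim. □

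Next, we show that a few alternatives control the directions of all relevant ones. Call an alternative *relevant* if its gap is at most $5d\omega$, and put $\vartheta=2^{-11}d^{-3}$.

**Theorem 4.** *One can mark at most $K$ relevant alternatives so that, for every relevant $(i,j)$ and every $h\in\mathbb R^d$,*
$$(h\cdot z_{ij})^2\le\vartheta\|h\|^2+\sum_{(i',j')\text{ marked},\ \delta_{i'j'}\le\delta_{ij}}(h\cdot z_{i'j'})^2 .$$

*Proof.* Start with the matrix $A=\vartheta I$ and scan the relevant alternatives in nondecreasing order of gap. If the current direction $z$ satisfies $z^\top A^{-1}z>1$, mark the alternative and add $zz^\top$ to $A$. After this step, $(h\cdot z)^2\le h^\top Ah$ for all $h$. This is immediate if we marked it, and follows from the Cauchy–Schwarz inequality otherwise. The stated inequality follows.

Each marking multiplies $\det A$ by $1+z^\top A^{-1}z>2$ and increases the trace by at most $d$. After $t$ markings, the inequality of arithmetic and geometric means gives $2^t\vartheta^d\le\det A\le(\vartheta+t)^d$. Hence $t\le K$. □

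The algorithm guesses the marked alternatives and their approximate gaps. Let $p_{\min}=\min_jp_j$. A *hint* is a tuple $(j,i^\circ,i,t)$, where $i^\circ\ne i$ and $t\le5d\omega$ is $p_{\min}$ times a nonnegative integer power of $1+\lambda$. Its associated function is
$$\Gamma(y,\pi)=\frac{w_{i^\circ j}(y,\pi)-w_{ij}(y,\pi)}{\|x_i-x_{i^\circ}\|_\infty}.$$
This function is affine in $y$, so Step 3 in Figure 1 is a linear program.

> 1. For each set of at most $K$ hints, run Steps 2–4.
> 2. Choose any deterministic strategy $a$, and set $\rho\leftarrow\omega$.
> 3. Set $\pi\leftarrow\pi(a)$. Find $y$ such that $\|y-\bar x(\pi)\|_\infty\le\rho$ and, for every hint in the set, $t-2\lambda\rho\le\Gamma(y,\pi)\le(1+\lambda)t+2\lambda\rho$. If there is none, discard the set.
> 4. For each $j$, set $a_j$ to a maximizer of $w_{ij}(y,\pi)$ over $i$. Halve $\rho$. If $\rho\ge p_{\min}$, go to Step 3. Otherwise record $a$.
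> 5. Return $\pi(a)$ for a recorded $a$ with the largest $F(a)$.

Figure 1: Exact algorithm

**Theorem 5.** *For the grid rule over any $b$ as above, the algorithm returns an optimal declaration in time $(d\ell)^{O(d\log2d)}$.*

*Proof.* There are $O(\lambda^{-1}\log(5d\omega/p_{\min}))$ values of $t$. Thus the number of hints and their lengths are polynomial in $d$ and $\ell$. Each run solves $O(\log(\omega/p_{\min}))$ linear programs of polynomial size. This gives the time bound.

It remains to show that $a^*$ is recorded. For each marked alternative $(i,j)$, Theorem 3 provides a hint $(j,a_j^*,i,t)$ with $t\le\delta_{ij}\le(1+\lambda)t$. Consider the run with exactly these hints. We prove that it is never discarded and maintains $V(a)\le\rho$. The inequality holds initially.

Suppose $V(a)\le\rho$ at Step 3. For an alternative $(i,j)$, let $\Gamma_{ij}$ denote the function $\Gamma$ with $i^\circ=a_j^*$. By (1),
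$$\Gamma_{ij}(y,\pi)=\delta_{ij}-2(y-y^*)\cdot z_{ij}+\beta_{ij},\qquad|\beta_{ij}|\le2\lambda\rho, \tag{4}$$
where $\beta_{ij}$ does not depend on $y$. Hence $y^*$ is feasible in Step 3.

Let $y$ be the point actually found, and put $h=y-y^*$. Then $\|h\|_\infty\le2\rho$. For a marked alternative $(i',j')$, both $\Gamma_{i'j'}(y,\pi)$ and $\Gamma_{i'j'}(y^*,\pi)$ lie in an interval of length $\lambda t+4\lambda\rho$. Therefore
$$|h\cdot z_{i'j'}|\le\tfrac12\lambda\delta_{i'j'}+2\lambda\rho. \tag{5}$$

Now let $(i,j)$ be an alternative chosen in Step 4. Since $\Gamma_{ij}(y,\pi)\le0$, (4) gives
$$\delta_{ij}\le2h\cdot z_{ij}+2\lambda\rho\le4d\rho+2\lambda\rho\le5d\rho. \tag{6}$$
Thus $(i,j)$ is relevant. By (5), every marked alternative with no larger gap satisfies $|h\cdot z_{i'j'}|\le5d\lambda\rho$. Theorem 4 yields
$$(h\cdot z_{ij})^2\le4d\vartheta\rho^2+25Kd^2\lambda^2\rho^2\le\frac{\rho^2}{512d^2}+\frac{\rho^2}{576d^2}\le\Big(\frac\rho{16d}\Big)^2 .$$
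Substituting this into the first inequality of (6) gives
$$\delta_{ij}\le\frac{\rho}{8d}+2\lambda\rho\le\frac{\rho}{4d}.$$
By Theorem 3, the new strategy has $V(a)\le\rho/2$, as required.

When the run ends, $V(a)<p_{\min}$, which forces $a=a^*$. □

*Proof of Theorem 1(b).* Let $b$ be the quadratic rule. The grid rule is then a polynomial in $\pi$, so it is smooth. By (2), its margin after normalization is at least
$$\frac{\lambda}{2(\lambda+d(\omega-1)^2)}\ge\frac{\lambda}{4d}\,m^{-2/d}.$$
Take $d=\lceil2/\varepsilon\rceil$, and apply Theorem 5 and part (a). □

We may also take $d=\lceil\log_2m\rceil$. This gives reliability $1/(\log m)^{O(1)}$ with a quasi-polynomial algorithm. Hence part (c) cannot be strengthened to NP-hardness for every smooth mechanism of reliability $m^{-o(1)}$, unless NP has quasi-polynomial algorithms.

## Limit of Reliability

In this section, we prove Theorem 1(c). We show that a smooth rule with a large margin resembles the quadratic rule locally on some set of actions. We then use those actions to encode the clique problem.

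Let $r$ be smooth with margin $\mu$, and put $W=\{x\in\mathbb R^m:\sum_ix_i=0\}$. At an interior point $\pi$, let $Q$ be the Hessian of $H$, viewed as a bilinear form on $W$. We have $H(q)\ge q\cdot r(\pi)$, with equality at $q=\pi$. Thus the derivative of $H$ along $x\in W$ is $x\cdot r(\pi)$, and the margin implies
$$Q(x,x)\ge2\mu\|x\|^2. \tag{7}$$

For $I\subseteq M$, let $W_I$ consist of the vectors in $W$ supported on $I$. Invert the restriction of $Q$ to $W_I$, and extend the inverse by zero on constant vectors. The result is a symmetric $I\times I$ matrix $\Lambda$ with zero row sums. For each pair $\kappa=(i,i')$ in $I$ with $i<i'$, write $\phi_\kappa=-\Lambda_{ii'}$ and $y_\kappa=y_{i'}-y_i$. Then $y^\top\Lambda y=\sum_\kappa\phi_\kappa y_\kappa^2$, and so
$$\tfrac12Q(x,x)=\max_{y\in\mathbb R^I}\Big(x\cdot y-\tfrac12\sum_\kappa\phi_\kappa y_\kappa^2\Big)\qquad(x\in W_I). \tag{8}$$

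**Definition 9 (Acute set).** *$I$ is acute at $\pi$ if $\phi_\kappa>0$ for every pair $\kappa$ in $I$.*

For the quadratic rule, every set is acute.

**Theorem 6.** *For every $k\ge2$ there are $C_k>0$ and $\varepsilon_k=\Omega(1/(k^3\log k))$ such that every smooth reward function with margin $\mu>C_km^{-\varepsilon_k}$ has an acute set of $k+1$ actions at some rational interior point.*

*Proof.* Put
$$\eta=\frac1{4(k+1)^2},\qquad\chi=\Big\lceil\frac{\ln64}{\ln(1+\eta)}\Big\rceil,\qquad D=\chi^{\chi(k+1)},$$
and let $\varepsilon_k=4/\log_2D$ and $C_k=32D(2D)^{\varepsilon_k}$. Since $\chi=O(k^2)$, $\varepsilon_k$ has the stated order.

First, we find a point where the curvature is bounded. Let $\pi$ maximize $H(\pi)-\sum_i\pi_i\ln\pi_i$ over $\Pi$. This point is interior, because $H$ is Lipschitz and entropy has infinite inward slope at the boundary. The first-order condition says that $r_i(\pi)-\ln\pi_i$ is independent of $i$. As rewards lie in $[0,1]$, it follows that $\pi_i\ge1/(3m)$. The second-order condition gives
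$$Q(x,x)\le\sum_ix_i^2/\pi_i\le3m\|x\|^2\qquad(x\in W).$$

Regard $W$ as a Euclidean space with inner product $Q$ and norm $|\cdot|$. Consider the points $v_i=e_i-\frac1m\mathbf 1$. By (7), their mutual distances are at least $2\sqrt\mu$. For $|\theta|=1$, put $\xi_i=Q(v_i,\theta)$. Since $\sum_iv_i=0$, we have $\xi\in W$ and $\xi=\sum_i\xi_iv_i$. Hence $\|\xi\|^2=Q(\xi,\theta)\le|\xi|\le\sqrt{3m}\,\|\xi\|$, that is,
$$\sum_iQ(v_i,\theta)^2\le3m. \tag{9}$$

Second, we claim that some $D$ of these points have all their mutual distances in an interval $[\rho,8\rho]$. Suppose not. Taking a maximal $\rho$-separated subset then shows the following: any subset of diameter at most $8\rho$ is covered by fewer than $D$ open balls of radius $\rho$ centered at its own points.

Apply this to the points with $R\le|v_i|<2R$, using $\rho=R/2$. In a ball centered at such a point $v$, every point has $Q(v_i,v/|v|)\ge R/2$. By (9), the ball contains at most $12m/R^2$ points. The whole shell therefore contains at most $12Dm/R^2$ points. Let $R_0=\sqrt{32D}$ and sum over $R=R_0,2R_0,4R_0,\dots$. At most $m/2$ points have norm at least $R_0$.

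The remaining points form a set of diameter at most $2R_0$. A set of diameter at most $\Delta$ splits into at most $D$ parts of diameter less than $\Delta/4$. After $\lceil\log_4(R_0/\sqrt\mu)\rceil$ rounds of splitting, every part has diameter less than $2\sqrt\mu$ and is a single point. Thus
$$m/2\le D\,(32D/\mu)^{(\log_2D)/4}.$$
This rearranges to $\mu\le C_km^{-\varepsilon_k}$, a contradiction.

Third, cover $[\rho^2,64\rho^2]$ by $\chi$ intervals of ratio $1+\eta$. Color each pair of the $D$ points by an interval containing its squared distance. By the standard bound in Ramsey's theorem, a $\chi$-coloring of the pairs of $\chi^{\chi(k+1)}$ points has a monochromatic set of $k+1$ points. We obtain a set $I$ of $k+1$ actions whose squared distances lie in $[2\tau,2\tau(1+\eta)]$ for some $\tau>0$.

For $x\in W_I$, we have $Q(x,x)=-\frac12\sum_{i,i'}x_ix_{i'}|v_i-v_{i'}|^2$. Therefore
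$$\big|Q(x,x)/\tau-\|x\|^2\big|\le\eta\|x\|_1^2\le\frac{\|x\|^2}{4(k+1)} .$$
It follows that $\tau\Lambda$ is within $1/(2(k+1))$, in operator norm, of the orthogonal projection onto $W_I$. The off-diagonal entries of that projection are $-1/(k+1)$, so every $\phi_\kappa$ is positive. By continuity, $I$ remains acute at a nearby rational point. □

**Theorem 7.** *Fix $m$ and a smooth reward function $r$ with positive margin that has an acute set of $k+1\ge3$ actions at a rational interior point $\pi^\circ$. If optimal declarations under $r$ can be found in time $O(\ell^c)$, with $c\ge1$, then $k$-Clique on graphs with $\nu$ vertices can be decided in time $O(\nu^{3c})$.*

*Proof.* Hidden constants in this proof may depend on $r$, $k$, and $\pi^\circ$, but not on the graph. Name the acute actions $0,1,\dots,k$. We may assume that the graph has an edge.

First, we encode the graph by numbers. Give vertex $\alpha\in\{1,\dots,\nu\}$ the label $\psi_\alpha=\alpha+2\nu\alpha^2$. A difference $\psi_\beta-\psi_\alpha$ determines $\beta-\alpha$ by reduction modulo $2\nu$, and hence also $\beta^2-\alpha^2$. A nonzero difference thus determines $(\alpha,\beta)$.

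For $\kappa=(0,i)$, let $T_\kappa$ be the set of all labels. For every other pair, let $T_\kappa$ consist of the differences $\psi_\beta-\psi_\alpha$ over adjacent vertices, in both orders. All these integers have absolute value at most $B=3\nu^3$. Define
$$\Phi=\inf_y\ \tfrac12\sum_\kappa\phi_\kappa\operatorname{dist}(y_\kappa,T_\kappa)^2 .$$
If there is a $k$-clique, its labels, together with $y_0=0$, give $\Phi=0$.

Conversely, suppose that all these distances are less than $1/3$ for some $y$. Each $y_i-y_0$, $i\ge1$, is then within $1/3$ of a label $\psi_{\alpha_i}$. For $1\le i<i'$, the integer $\psi_{\alpha_{i'}}-\psi_{\alpha_i}$ is at distance less than 1 from $T_{(i,i')}$, so it belongs to that set. Hence $\alpha_1,\dots,\alpha_k$ form a clique. If there is no $k$-clique, we therefore have $\Phi\ge\min_\kappa\phi_\kappa/18$.

Second, we construct an agent, using real numbers for now. Let $\sigma>0$ be such that $\sigma B$ is a sufficiently small constant or less. For each $\kappa=(i,i')$, list $T_\kappa$ as $t_1<\dots<t_L$, suppressing $\kappa$ in this notation.

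- For each $h<L$, create a *switch* scenario with probability $\sigma\phi_\kappa(t_{h+1}-t_h)$. Action $i$ gives gross utility $-r_i(\pi^\circ)$, and action $i'$ gives $-r_{i'}(\pi^\circ)-\sigma(t_h+t_{h+1})/2$.
- For each $i\in M$, create one *rigid* scenario in which action $i$ gives $-r_i(\pi^\circ)$.

All unspecified gross utilities are $-4$, so a best reply uses only specified actions. We consider only such strategies. Choose the probabilities of the rigid scenarios so that, when every switch scenario takes its first action, the action distribution is
$$\pi^\circ+\sigma\sum_{\kappa=(i,i')}\phi_\kappa t_1(e_{i'}-e_i).$$
These probabilities are $\pi_i^\circ+O(\sigma B)$, so they are positive, and all probabilities sum to 1.

For a strategy $a$, let $J_\kappa$ be the set of $h$ for which the second action is taken. Then $\pi(a)=\pi^\circ+\sigma x$, where
$$x=\sum_{\kappa=(i,i')}\phi_\kappa\Big(t_1+\sum_{h\in J_\kappa}(t_{h+1}-t_h)\Big)(e_{i'}-e_i),\qquad\|x\|=O(B).$$
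Taylor's theorem gives $H(\pi(a))-\pi(a)\cdot r(\pi^\circ)=\frac12\sigma^2Q(x,x)+O(\sigma^3B^3)$. Hence
$$\frac{F(a)}{\sigma^2}=\tfrac12Q(x,x)-\tfrac12\sum_\kappa\phi_\kappa\sum_{h\in J_\kappa}(t_{h+1}^2-t_h^2)+O(\sigma B^3).$$
Substitute (8) and exchange the maxima over $a$ and $y$. For fixed $y$, pair $\kappa$ contributes
$$\phi_\kappa\Big(t_1y_\kappa+\sum_{h\in J_\kappa}(t_{h+1}-t_h)\Big(y_\kappa-\frac{t_h+t_{h+1}}2\Big)-\frac{y_\kappa^2}2\Big).$$
The midpoints increase with $h$, so some initial segment $J_\kappa=\{1,\dots,h-1\}$ maximizes this expression. That segment gives the value $\frac12\phi_\kappa(t_1^2-(y_\kappa-t_h)^2)$. Consequently, with $Z=\frac12\sum_\kappa\phi_\kappa t_1^2$,
$$U^*/\sigma^2=Z-\Phi+O(\sigma B^3). \tag{10}$$

Third, we make the instance rational. Let $1/\sigma$ be a large constant integer multiple of $B^3$. Difference quotients of $r$ at $\pi^\circ$, with step $\sigma$ and evaluations accurate to $\sigma^2$, determine $Q$ within $O(\sigma)$. Inverting, we obtain multiples of $\sigma$ within $O(\sigma)$ of the $\phi_\kappa$. Use them in place of the $\phi_\kappa$ in the construction and in $Z$ and $\Phi$. They are at least half the true values. Through (8), they define a form within $O(\sigma)$ of $Q$, which adds only $O(\sigma B^2)$ to the error in (10). Also round each $r_i(\pi^\circ)$ to a multiple of $\sigma^3$, which adds $O(\sigma)$. Thus (10) remains valid.

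The instance has $O(\nu^2)$ scenarios, and its numbers have $O(\log\nu)$ bits and a common denominator of that length. An optimal declaration $\pi^*$ is found in time $O((\nu^2\log\nu)^c)$. It has the form $\pi(a)$, so it also has $O(\log\nu)$ bits. We can then evaluate
$$U^*=\sum_jp_j\max_i\big(g_{ij}+r_i(\pi^*)\big)$$
within $\sigma^3$ in time $\nu^2(\log\nu)^{O(1)}$. The two cases for $\Phi$ are separated by a positive constant, and our choice of $\sigma$ makes the total error less than a third of that constant. So (10) decides whether a $k$-clique exists. □

*Proof of Theorem 1(c).* ETH implies that, for some $\gamma>0$, 3-colorability of graphs with $t$ vertices cannot be decided in time $O(2^{\gamma t})$ (Impagliazzo, Paturi, and Zane 2001). We recall the standard consequence for cliques (Chen et al. 2006; Lokshtanov, Marx, and Saurabh 2011). Split the $t$ vertices into $k$ nearly equal groups. Create a vertex for each proper coloring of each group, and join compatible colorings of different groups. This gives an equivalent $k$-Clique instance with $\nu\le k3^{\lceil t/k\rceil}$. For $k=\max\{2,\lceil5c/\gamma\rceil\}$, an $O(\nu^{3c})$ algorithm would contradict ETH.

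By Theorem 7, no reward function of the mechanism has an acute set of $k+1$ actions at a rational interior point. Part (a) and Theorem 6 now give $\mu_m\le C_km^{-\varepsilon_k}$ for all $m$. Since $k=O(c)$, we have $\varepsilon_k=\Omega(1/(c^3\log2c))$. □

## Conclusions

We examined whether self-fulfilling declarations can be elicited without assuming that the agent solves a hard problem. With rewards in $[0,1]$, her problem is NP-hard for every symmetric strictly proper mechanism. For every fixed $\varepsilon>0$, the grid rule lets her solve it exactly in polynomial time and retains reliability $\Omega(m^{-\varepsilon})$. Under ETH, no smooth tractable mechanism avoids a polynomial loss.

Several questions remain. For running time $O(\ell^c)$ with large $c$, our construction achieves $\varepsilon=O((\log c)/c)$, while our lower bound gives $\varepsilon=\Omega(1/(c^3\log c))$. We do not know the exact dependence, or whether nonsmooth rules can escape the lower bound. The constants in our algorithm are also large, so for moderate $m$ the ranked probability score is the more practical choice.

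## References

Abbasi-Yadkori, Y.; Pál, D.; and Szepesvári, C. 2011. Improved algorithms for linear stochastic bandits. In *Advances in Neural Information Processing Systems 24*.

Agarwal, S. 2014. Surrogate regret bounds for bipartite ranking via strongly proper losses. *Journal of Machine Learning Research* 15:1653–1674.

Bacon, D. F.; Chen, Y.; Kash, I.; Parkes, D. C.; Rao, M.; and Sridharan, M. 2012. Predicting your own effort. In *Proceedings of AAMAS 2012*, 695–702.

Bao, H., and Takatsu, A. 2024. Proper losses regret at least 1/2-order. arXiv:2407.10417.

Bartal, Y.; Linial, N.; Mendel, M.; and Naor, A. 2005. On metric Ramsey-type phenomena. *Annals of Mathematics* 162(2):643–709.

Boeken, P.; Zoeter, O.; and Mooij, J. M. 2025. Conditional forecasts and proper scoring rules for reliable and accurate performative predictions. arXiv:2510.21335.

Chen, J.; Huang, X.; Kanj, I. A.; and Xia, G. 2006. Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences* 72(8):1346–1367.

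de Keijzer, B., and Schäfer, G. 2012. Finding social optima in congestion games with positive externalities. In *Proceedings of ESA 2012*.

Epstein, E. S. 1969. A scoring system for probability forecasts of ranked categories. *Journal of Applied Meteorology* 8(6):985–987.

Erdős, P., and Turán, P. 1941. On a problem of Sidon in additive number theory, and on some related problems. *Journal of the London Mathematical Society* 16:212–215.

Garey, M. R., and Johnson, D. S. 1979. *Computers and Intractability*. W. H. Freeman.

Halperin, E., and Karp, R. M. 2005. The minimum-entropy set cover problem. *Theoretical Computer Science* 348(2–3):240–250.

Hudson, R. 2025. Joint scoring rules: Competition between agents avoids performative prediction. In *Proceedings of AAAI 2025*.

Impagliazzo, R.; Paturi, R.; and Zane, F. 2001. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63(4):512–530.

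Ishikawa, H. 2003. Exact optimization for Markov random fields with convex priors. *IEEE Transactions on Pattern Analysis and Machine Intelligence* 25(10):1333–1336.

Lokshtanov, D.; Marx, D.; and Saurabh, S. 2011. Lower bounds based on the Exponential Time Hypothesis. *Bulletin of the EATCS* 105:41–72.

Oesterheld, C.; Treutlein, J.; Cooper, E.; and Hudson, R. 2023. Incentivizing honest performative predictions with proper scoring rules. In *Proceedings of UAI 2023*.

Oka, M.; Todo, T.; Sakurai, Y.; and Yokoo, M. 2014. Predicting own action: Self-fulfilling prophecy induced by proper scoring rules. In *Proceedings of HCOMP 2014*.

Onn, S., and Rothblum, U. G. 2004. Convex combinatorial optimization. *Discrete & Computational Geometry* 32(4):549–566.

Shi, P.; Conitzer, V.; and Guo, M. 2009. Prediction mechanisms that do not incentivize undesirable actions. In *Proceedings of WINE 2009*, 89–100.

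Stevens, R.; Liao, F.; Su, B.; Hadjidimoulas, T.; Li, J.; and Kyrillidis, A. 2026. Exploiting low-rank objective structure in discrete quadratic optimization. arXiv:2602.20376.
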